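\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the logarithm of the determinant of random Hermitian matrices with nonzero mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

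\begin{document}
\maketitle

\begin{abstract}
We study $n\times n$ Hermitian matrices with i.i.d.\ entries above the diagonal and i.i.d.\ entries on it. The two laws are fixed and have $4+\epsilon$ and $2+\epsilon$ moments respectively. The first is non-constant and may have any complex mean. Outside one degenerate family, which contains the purely imaginary matrices, we prove a joint central limit theorem for $\log|\det|$ and the number of negative eigenvalues. After centering and dividing by $\sqrt{\log n}$, the Gaussian limit of $\log|\det|$ has one of exactly three variances: the GUE value $1/2$, the GOE value $1$, or $3/4$. The third occurs, for example, when the diagonal is zero and the entries above it are $\ii\pm1$, or $1\pm\ii$.
\end{abstract}

\tableofcontents

\section{Introduction}
The determinant of a random matrix is usually studied in one of two ways, through its moments or through the limiting distribution of its logarithm. In this work we take a class of Hermitian matrices from the first line of research and determine how it behaves in the second.

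The second moment of the determinant was computed by Zhurbenko \cite{Zh} for symmetric matrices and by G\"otze and K\"osters \cite{GK} for Wigner matrices. Beck, Lv, and Potechin \cite{BLP} treated a much wider class, in which the entries above the diagonal have any common complex law with real mean. Such a matrix need not be invariant in law under relabeling of the indices, and its dependence on their order brings Eulerian polynomials into the answer. Their method stops at a non-real mean, which is no longer a perturbation of rank one.

On the logarithmic side, Delannay and Le Ca\"er \cite{DL} obtained a central limit theorem in the Gaussian case. Tao and Vu \cite{TV} extended it to Wigner matrices matching four Gaussian moments, and Bourgade and Mody \cite{BM} to real and complex Wigner matrices with centered subgaussian entries. Only two variances appear in these theorems: $\log n$ for real matrices and $\frac12\log n$ for complex ones.

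We ask whether these two remain the only possibilities when the law of the entries ranges over the class of \cite{BLP}, with all complex means allowed. The answer is no. There is a third variance, $\frac34\log n$, and outside one degenerate family we determine which laws give which variance.

\subsection{Hermitian matrices with nonzero mean}
\begin{definition}\label{def:model}
Let $Z$ be an infinite Hermitian array with independent entries on and above the diagonal. The entries $Z_{jj'}$ with $j<j'$ have one common law and the real entries $Z_{jj}$ have another. We assume that for some $p\in(2,3]$,
\[
\E Z_{12}=\E Z_{11}=0,\qquad \E|Z_{12}|^2=1,\qquad \E|Z_{12}|^{2p}+\E|Z_{11}|^p<\infty,
\]
and we put $\sigma=\E Z_{12}^2$. Let $Z_n$ be the upper left $n\times n$ corner of $Z$. For fixed real $a,b,c$, set
\[
M_n=Z_n+aJ+b\ii O+c\,Id .
\]
Here $J$ is the all ones matrix and $O$ is the skew-symmetric matrix with ones above the diagonal. We write $\ind M_n$ for the number of negative eigenvalues of $M_n$.
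\end{definition}
Thus the entries above the diagonal have mean $a+b\ii$ and the diagonal entries have mean $a+c$. The parameter $\sigma$ is called $\lambda_{20}$ in \cite{BLP}. It equals $1$ exactly when $Z_{12}$ is real and $-1$ exactly when $Z_{12}$ is purely imaginary.

\begin{definition}
The model is \emph{degenerate} if $\sigma=-1$ and $c=0$.
\end{definition}
The degenerate family contains the purely imaginary matrices, whose determinant vanishes for every odd $n$. We prove nothing about this family.

\paragraph{Centered matrices}
Suppose that $a=b=c=0$ and that the entries are subgaussian and either real or complex with i.i.d.\ real and imaginary parts. With the usual normalization of the diagonal, Bourgade and Mody \cite{BM} proved that
\[
\frac{\log|\det M_n|-\frac n2\log\frac ne}{\sqrt{\log n}}
\]
tends to $\mathcal N(0,1)$ in the real case and to $\mathcal N(0,\frac12)$ in the complex case. They also proved the corresponding theorem for the eigenvalue counting function.

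\paragraph{Crossover ensembles}
Intermediate variances are known when the law of the entries is tuned with $n$. He \cite{He} found the transition between the GOE and GUE variances for smooth mesoscopic statistics. Closest to our work, Campbell \cite{Ca} considered a GOE matrix plus an independent GUE matrix of relative variance of order $n^{\vartheta-1}$, where $0<\vartheta<1$. He proved that the counting function is asymptotically Gaussian with variance $(1-\frac\vartheta2)\pi^{-2}\log n$.

\paragraph{Tournaments}
Non-real means arise for Hermitian adjacency matrices of biased random tournaments. For these, Mohar \cite{Mo} proved the semicircle law and located the extreme eigenvalues. Sahoo \cite{Sa} studied exact formulas and divisibility for the determinant of the tournament matrix with entries $1\pm\ii$.

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $M_n$ be a non-degenerate model as in Definition \ref{def:model}. Put
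\[
\kappa=\tfrac12\,\I[b=0,\ a\ne0]-\tfrac14\,\I[\sigma=-1].
\]
Then
\[
\frac1{\sqrt{\log n}}\left(\log|\det M_n|-\frac n2\log\frac ne-|b|\sqrt n-\kappa\log n,\quad \pi\Big(\ind M_n-\frac n2\Big)+c\sqrt n\right)
\]
converges in distribution to a pair of independent centered Gaussians, with the variances $\Sigma_1,\Sigma_2$ given in Table \ref{tab:var}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c||c|c|}
\hline
Case & $\Sigma_1$ & $\Sigma_2$ & $\alpha$ & $\beta$\\
\hline
$\sigma\ne\pm1$ & $1/2$ & $1/2$ & $0$ & $0$\\
$\sigma=1$, $b=0$ & $1$ & $1$ & $1$ & $0$\\
$\sigma=1$, $b\ne0$ & $3/4$ & $3/4$ & $1/2$ & $0$\\
$\sigma=-1$, $c\ne0$ & $3/4$ & $1/4$ & $0$ & $1/2$\\
\hline
\end{tabular}
\caption{The limiting variances $\Sigma_1=\frac12(1+\alpha+\beta)$ and $\Sigma_2=\frac12(1+\alpha-\beta)$}
\label{tab:var}
\end{table}

\begin{corollary}
Let $M_n$ be Hermitian with zero diagonal and independent entries above it.
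\begin{enumerate}
\item If these entries are uniform on $\{\ii+1,\ii-1\}$, then
\[
\frac{\log|\det M_n|-\frac n2\log\frac ne-\sqrt n}{\sqrt{\log n}}\to\mathcal N\big(0,\tfrac34\big).
\]
\item If they are uniform on $\{1+\ii,1-\ii\}$, then
\[
\frac{\log|\det M_n|-\frac n2\log\frac ne-\frac14\log n}{\sqrt{\log n}}\to\mathcal N\big(0,\tfrac34\big),
\qquad
\frac{\pi(\ind M_n-\frac n2)-\sqrt n}{\sqrt{\log n}}\to\mathcal N\big(0,\tfrac14\big).
\]
\end{enumerate}
\end{corollary}
These are the cases $(\sigma,a,b,c)=(1,0,1,0)$ and $(-1,1,0,-1)$. In the second, which is a uniformly random tournament, the number of negative eigenvalues has half the limiting variance that it has for the GUE.

To prove Theorem \ref{thm:main} we must exclude very small eigenvalues. We do so at the scale of the eigenvalue spacing, without assuming that the entries have a density.

\begin{theorem}\label{thm:small}
For every non-degenerate model as in Definition \ref{def:model},
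\[
\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \PP\big(M_n\text{ has an eigenvalue in }[-t/\sqrt n,\,t/\sqrt n]\big)=0 .
\]
\end{theorem}
For centered subgaussian real symmetric matrices, a sharp quantitative bound is due to Campos, Jenssen, Michelen, and Sahasrabudhe \cite{CJMS}.

\begin{remark}
Here is an informal explanation of the value $\frac34$. The eigenvalue spacing near zero has order $n^{-1/2}$ and the bulk has width of order $n^{1/2}$. Each dyadic scale in between contributes equally to the variance of $\log|\det M_n|$, and a symmetry under complex conjugation doubles the contribution. In the last two rows of Table \ref{tab:var}, the mean breaks such a symmetry on the scales below $1$, which are half of all the scales. Scale-dependent symmetry breaking is also the mechanism in \cite{He,Ca}, and our third row matches $\vartheta=\frac12$ in \cite{Ca}. The difference is that nothing is tuned here, since the exponent $\frac12$ is forced by a fixed law. To our knowledge, no limit law for the determinant was previously known when the mean is not real.
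\end{remark}

\begin{remark}
When $b\neq0$ the matrix $b\ii O$ has norm of order $n$, far above that of $Z_n$. We handle it by subtracting a multiple of $J$ so that the mean becomes triangular, a classical device for deterministic determinants (see \cite[Lemma 2.2]{Sa}). We then reveal one row and column at a time while moving the spectral parameter. This is a discrete form of the method of characteristics \cite{HL,vSW,BM}, which was applied to products of two resolvents in \cite{CES}. In our setting the traces of such products obey a Riccati recursion, whose continuous limit is solved by an Eulerian generating function from \cite{BLP}. The proof of Theorem \ref{thm:small} adapts the rank increment argument of Costello, Tao, and Vu \cite{CTV} from zero eigenvalues to small ones.
\end{remark}

\subsection{Organization}
Section \ref{sec:prelim} collects the probabilistic tools. In Section \ref{sec:tri} we prove the central limit theorem for the matrix with triangular mean, at a spectral parameter slightly above the real axis. In Section \ref{sec:herm} we return to $M_n$ and prove Theorems \ref{thm:small} and \ref{thm:main}.

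\section{Preliminaries}\label{sec:prelim}
We assume throughout that the model is non-degenerate and that $n$ is large. Complex conjugation preserves the spectrum and replaces $(\sigma,b)$ by $(\bar\sigma,-b)$, so we also assume that $b\ge0$.

We write $\bar F$ for the entrywise conjugate of a matrix $F$, and $\|F\|$ and $\|F\|_\HS$ for its operator and Hilbert--Schmidt norms. The all ones vector is $\one$ and the coordinate vectors are $e_l$. For complex $w$, $\Var w=\E|w-\E w|^2$. Unless we say otherwise, constants $C$ and implied constants depend only on the model. A sequence is $O_\PP(x_n)$ if it is tight after division by $x_n$.

\subsection{Quadratic forms}
Let $\xi$ be a vector of independent copies of $Z_{12}$. For deterministic $f$ and $F$,
\begin{equation}\label{eq:moments}
\E|f^\top\xi|^{2p}\le C\|f\|^{2p},\qquad
\E|\xi^*F\xi-\tr F|^p\le C\|F\|_\HS^p,\qquad
\Var(\xi^\top F\xi)\le C\|F\|_\HS^2 .
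\end{equation}
The first bound is the Marcinkiewicz--Zygmund inequality, the second follows from \cite[Lemma B.26]{BS}, and the third follows by expanding the square. For $w=\xi^*F\xi-\tr F$, the same expansion gives
\begin{equation}\label{eq:cov}
\begin{split}
\E w^2&=\tr F^2+|\sigma|^2\tr FF^\top+O\Big(\sum_l|F_{ll}|^2\Big),\\
\E|w|^2&=\|F\|_\HS^2+|\sigma|^2\tr F\bar F+O\Big(\sum_l|F_{ll}|^2\Big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:anti}
Fix $t>0$.
\begin{enumerate}
\item For a unit vector $\psi$, we have $\sup_y\PP(|\psi^*\xi-y|\le t)\le C(t+\|\psi\|_\infty)$.
\item Let $F=F_n$ be Hermitian matrices such that $\|F\|_\HS\le L$, $\|F+\bar F\|_\HS\ge1/L$, and $\max_l\|Fe_l\|+\sum_l|F_{ll}|^2\to0$. Then $\limsup_n\sup_y\PP(|\xi^*F\xi-y|\le t)\le C\sqrt{Lt}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Either the real or the imaginary part of $\psi^*\xi$ has variance at least $\frac12$. The Berry--Esseen theorem applied to that part gives the first claim.

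For the second, the diagonal part of the form has variance tending to zero, so we may assume that $F$ has zero diagonal. Replace the coordinates of $\xi$ one at a time by centered Gaussians with the same covariance in $\mathbb R^2$. The form depends on $\xi_l$ only through $2\re(\bar\xi_l(F\xi)_l)$. By Taylor's formula, for smooth $\varphi$ the total change in $\E\varphi(\xi^*F\xi-y)$ is at most $C\|\varphi'''\|_\infty\sum_l\|Fe_l\|^3$, which tends to zero. By \eqref{eq:cov} the form has variance
\[
\sum_{l,l'}\big(|F_{ll'}|^2+|\sigma|^2\re F_{ll'}^2\big)\ge\tfrac14\|F+\bar F\|_\HS^2 .
\]
It remains to use the Carbery--Wright inequality \cite{CW}: a real polynomial $P$ of degree at most two in a Gaussian vector satisfies $\PP(|P|\le t)\le Ct^{1/2}(\E P^2)^{-1/4}$.
\end{proof}

\subsection{Martingales and recursions}
We use two standard facts about martingale differences $d_j$. The first is the von Bahr--Esseen inequality \cite{vBE}, $\E|\sum d_j|^r\le C\sum\E|d_j|^r$ for $1\le r\le2$. The second is the martingale central limit theorem \cite[Theorem 35.12]{Bi}. It says that for a real triangular array with $\sum\E|d_j|^p\to0$, whose conditional variances have a sum tending in probability to a constant $\Sigma$, we have $\sum d_j\to\mathcal N(0,\Sigma)$.

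\begin{lemma}\label{lem:rec}
Suppose that nonnegative sequences satisfy $x_0=0$ and $x_{j+1}^2\le((1+g_j)x_j+y_j)^2+z_j^2$. Then, with $\Pi_{ij}=\prod_{i<l<j}(1+g_l)$,
\[
x_j\le\sum_{i<j}\Pi_{ij}y_i+\Big(\sum_{i<j}\Pi_{ij}^2z_i^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Use induction and the inequality $\sqrt{(A+B)^2+z^2}\le A+\sqrt{B^2+z^2}$ for $A,B\geq 0$.
\end{proof}

\section{Matrices with triangular mean}\label{sec:tri}
Put $\theta=a+b\ii$ and $\gamma=c-b\ii$. In this section we study
\[
A_j=M_j-\theta J=(Z_j+b\ii O+c\,Id)-b\ii J .
\]
Its entries have mean $0$ above the diagonal, $\gamma$ on it, and $-2b\ii$ below it. In particular, each new column is centered above the diagonal.

\subsection{The resolvent}
Let $K$ be an integer with $64\le K\le\log n$ and put $N=n+K$. All constants in this section are independent of $K$. Let $m$ be the root of
\begin{equation}\label{eq:m}
Nm^2-\gamma m+1=0
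\end{equation}
in the upper half-plane, so that
\begin{equation}\label{eq:mexp}
m=\frac{\ii}{\sqrt N}\exp\Big(-\frac{b+c\ii}{2\sqrt N}+O(N^{-3/2})\Big),\qquad |m|\le2\im m .
\end{equation}

\begin{definition}
For $0\le j\le n$ we write $k=k_j=N-j$ and define
\begin{gather*}
G_j=m(A_j-km)^{-1},\qquad \delta_j=\tr G_j-jm^2,\\
Q_j=\tr G_j^2,\qquad X_j=\tr G_jG_j^\top,\qquad Y_j=\tr G_j\bar G_j .
\end{gather*}
All four scalars vanish at $j=0$, and $Y_j$ is real.
\end{definition}

The imaginary part of $A_j$ is $-bJ$, which is negative semidefinite. Hence $\mathcal G=(A_j-z)^{-1}$ exists when $\im z>0$. For $F=\mathcal G$ and for $F=\mathcal G^*$ we have the Ward identity
\begin{equation}\label{eq:ward0}
\im f^*\mathcal Gf=\im z\,\|Ff\|^2+b\,|\one^\top Ff|^2 .
\end{equation}

\begin{lemma}\label{lem:ward}
Let $t>0$ and $G=m(A_j-tm)^{-1}$. For $F\in\{G,G^*\}$ and every vector $f$,
\begin{equation}\label{eq:ward}
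\|Ff\|^2\le\frac2t|f^*Gf|,\qquad b|\one^\top Ff|^2\le|m|\,|f^*Gf| .
\end{equation}
In particular $\|G\|\le2/t$ and $b|\one^\top G\one|\le|m|$. Moreover,
\begin{equation}\label{eq:ward2}
4b^2\|G^\top\one\|^2\le\frac{b}{t\sqrt N}\big(1+O(N^{-1/2})\big),\qquad
\|G\|_\HS^2=\frac{|m|^2}{t\im m}\im\frac{\tr G}m+O(t^{-2}).
\end{equation}
\end{lemma}
\begin{proof}
Taking $z=tm$ in \eqref{eq:ward0} gives \eqref{eq:ward}. For $f=\one$ and $x=\one^\top\mathcal G\one$, the identity gives $b\im z\,\|\mathcal G^\top\one\|^2=b\im x-b^2|x|^2\le\frac14$. This is the first part of \eqref{eq:ward2}. Summing \eqref{eq:ward0} over the coordinate vectors gives $\im\tr\mathcal G=\im z\,\|\mathcal G\|_\HS^2+b\|\mathcal G^\top\one\|^2$, and the second part follows.
\end{proof}

\subsection{Adding one row and column}
Fix $j<n$ and write $G=G_j$. Let $\E_j$ and $\Var_j$ be conditional on $Z_j$. We have
\[
A_{j+1}=\begin{pmatrix}A_j&\xi\\ \eta^\top&\gamma+\zeta\end{pmatrix},\qquad \eta=\bar\xi-2b\ii\one,
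\]
where $\xi$ and $\zeta$ are the new entries of $Z$. Let $G'=m(A_{j+1}-km)^{-1}$, and pad $G$ with a zero row and column. The Schur complement formula and \eqref{eq:m} give
\begin{equation}\label{eq:schur}
G'=G+\frac{uv^\top}q,\qquad u=\binom{G\xi}{-m},\qquad v=\binom{G^\top\eta}{-m},\qquad q=1-\delta_j-\varepsilon_j,
\end{equation}
where $q/m$ is the Schur complement and
\begin{equation}\label{eq:eps}
\varepsilon_j=(\xi^*G\xi-\tr G)-2b\ii\,\one^\top G\xi-m\zeta .
\end{equation}
Moving the spectral parameter from $km$ to $(k-1)m$ gives
\begin{equation}\label{eq:shift}
G_{j+1}=G'(1+G')^{-1}=G'-G'^2+G'^3(1+G')^{-1}.
\end{equation}
The last column of $G'$ is $-mu/q$, its last row is $-mv^\top/q$, and they meet in the entry $m^2/q$. So \eqref{eq:ward} gives the deterministic bound
\begin{equation}\label{eq:uv}
\|u\|^2,\ \|v\|^2\le2|q|/k .
\end{equation}

To each of the traces $T=Q,X,Y$ we attach the polynomial
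\[
\Phi_j(x)=(\mu+\omega x)(\mu+\bar\omega x+\rho_j),
\]
with the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$T$ & $\mu$ & $\omega$ & $\rho_j$\\
\hline
$Q$ & $-m^2$ & $-1$ & $0$\\
$X$ & $-m^2$ & $-\sigma$ & $4b^2\,\one^\top G_jG_j^\top\one$\\
$Y$ & $|m|^2$ & $\sigma$ & $0$\\
\hline
\end{tabular}
\end{center}
By \eqref{eq:mexp} and \eqref{eq:ward2}, in all three cases
\begin{equation}\label{eq:rho}
N\mu=1+O(N^{-1/2}),\qquad |\rho_j|\le\frac b{k\sqrt N}\big(1+O(N^{-1/2})\big).
\end{equation}

\begin{proposition}\label{prop:step}
Suppose that $|\delta_j|\le k^{-1/3}$. Then
\begin{equation}\label{eq:HS}
\|G_j\|_\HS^2=k^{-1}+O(k^{-4/3}+N^{-1}).
\end{equation}
If also $j<n$, then the following hold.
\begin{enumerate}
\item $\E_j\varepsilon_j=0$ and $\E_j|\varepsilon_j|^p\le Ck^{-p/2}$.
\item $|\E_j\delta_{j+1}-\delta_j|\le(|m^2+Q_j|+Ck^{-4/3})|\delta_j|+Ck^{-2}$ and $\Var_j\delta_{j+1}\le Ck^{-2}(|\delta_j|^2+k^{-1})$.
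\item For $T=Q,X,Y$ we have $T_{j+1}=T_j+\Phi_j(T_j)+r_j$, where
\[
|\E_jr_j|\le Ck^{-2}(|\delta_j|+k^{-1}),\qquad \E_j|r_j|^2\le Ck^{-4}(|\delta_j|^2+k^{-1}).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Equation \eqref{eq:HS} follows from \eqref{eq:ward2}. So $\|G\|$, $\|G\|_\HS^2$ and $b^2\|G^\top\one\|^2$ are all $O(1/k)$, and item 1 follows from \eqref{eq:moments}.

\emph{Division by $q$.} Say that a random variable $w$ has \emph{size} $\ell$ if
\[
|w/q|\le C\ell,\qquad |\E_jw|\le C\ell,\qquad \Var_jw\le C\ell^2/k .
\]
We have $1-q=\delta_j+\varepsilon_j$ and $w/q=w+(1-q)w/q=w+(1-q)w+(1-q)^2w/q$. For $w$ of size $\ell$ these identities give
\begin{equation}\label{eq:div}
\E_j\Big|\frac wq-\E_jw\Big|^2\le C\ell^2(|\delta_j|^2+k^{-1}),\qquad
\E_j\frac wq=(1+\delta_j)\E_jw+O\big(\ell(|\delta_j|^2+k^{-1})\big).
\end{equation}
By \eqref{eq:moments} and \eqref{eq:uv}, the variables $v^\top u$, $u^\top u$, $v^\top v$ and $v^\top\bar u$ have size $k^{-1}$. Their conditional means are, in this order,
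\begin{equation}\label{eq:means}
m^2+Q_j,\qquad m^2+\sigma X_j,\qquad m^2+\bar\sigma X_j-4b^2\one^\top GG^\top\one,\qquad |m|^2+\bar\sigma Y_j .
\end{equation}
Write $F^\#$ for $F$, $F^\top$ or $\bar F$ according as $T$ is $Q$, $X$ or $Y$. In the same way, $v^\top G^\#u=\eta^\top GG^\#G\xi$ has size $k^{-2}$ and conditional mean $\tr G^2G^\#$.

\emph{Item 2.} The matrix $D=uv^\top/q$ has trace norm at most $2/k$. Hence $\|G'\|_\HS^2\le C/k$, and \eqref{eq:shift} gives
\begin{equation}\label{eq:trace}
\tr G_{j+1}=\tr G'-Q_j+O(k^{-2}).
\end{equation}
Thus $\delta_{j+1}-\delta_j=v^\top u/q-\E_jv^\top u+O(k^{-2})$, and \eqref{eq:div} applies.

\emph{Item 3.} Insert \eqref{eq:shift} into $T_{j+1}=\tr G_{j+1}G_{j+1}^\#$. The terms of degree at least four in $G'$ are $O(k^{-3})$. In the cubic terms, replacing $G'$ by $G$ also costs $O(k^{-3})$. Therefore
\[
T_{j+1}-T_j=\tr DD^\#+\big[\tr DG^\#-\tr G^2G^\#\big]+\big[\tr GD^\#-\tr G(G^\#)^2\big]+O(k^{-3}).
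\]
The first bracket is $w/q-\E_jw$ for $w=v^\top G^\#u$, and the second equals the first or its conjugate. By \eqref{eq:div}, both satisfy the bounds claimed for $r_j$. In the three cases, $\tr DD^\#$ equals
\[
(v^\top u/q)^2,\qquad (u^\top u/q)(v^\top v/q),\qquad |v^\top\bar u/q|^2 .
\]
Write each factor as the corresponding quantity in \eqref{eq:means}, or its conjugate, plus an error. The product of the main terms is $\Phi_j(T_j)$. Each error is $O(1/k)$ deterministically and obeys \eqref{eq:div} with $\ell=1/k$. So the other three products also satisfy the bounds claimed for $r_j$.
\end{proof}

\subsection{The Eulerian recursion}
If $\sigma=1$ and $b=0$, then $G_j$ is symmetric, so $Y_j=\|G_j\|_\HS^2$ is given by \eqref{eq:HS}. In this case let $\mathcal T=\{Q,X\}$, and otherwise let $\mathcal T=\{Q,X,Y\}$. Put
\[
\tau_j=\frac1N+\frac{\sqrt N}{(k+\sqrt N)^2},\qquad\text{so that}\quad\sum_j\tau_j\le2 .
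\]

\begin{proposition}\label{prop:riccati}
For each $T\in\mathcal T$ there is a sequence $T_j^\circ$ with $T^\circ_0=0$ such that $T^\circ_{j+1}$ is determined by $Z_j$ and, deterministically,
\begin{equation}\label{eq:Tcirc}
T^\circ_{j+1}=T^\circ_j+\Phi_j(T^\circ_j)+O(k^{-3}),\qquad
T_j^\circ=\frac{\I[\omega=1]}{k+\sqrt N}+O(\tau_j).
\end{equation}
\end{proposition}
\begin{proof}
\emph{The case $\omega\ne1$.} Define $T^\circ$ by the recursion with no error term. Consider
\[
\mathcal E'(t)=(1+\omega\mathcal E(t))(1+\bar\omega\mathcal E(t)),\qquad\mathcal E(0)=0 .
\]
The solution is real and increasing. It is bounded on $[0,1]$, because $|\omega|\le1$ and $\omega\ne1$ imply
\[
\int_0^\infty\frac{dx}{|1+\omega x|^2}>\int_0^\infty\frac{dx}{(1+x)^2}=1 .
\]
As long as $NT_j^\circ$ is within distance $1$ of $\mathcal E(j/N)$, it follows Euler's scheme for this equation with step $1/N$, up to errors $O(N^{-3/2}+|\rho_j|)$. By \eqref{eq:rho} these errors sum to $O(N^{-1/2}\log N)$. The discrete Gronwall inequality now gives $NT_j^\circ=\mathcal E(j/N)+o(1)$ for all $j\le n$. Hence $T^\circ_j=O(1/N)$.

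\emph{The case $\omega=1$.} Either $T=Y$, $\sigma=1$ and $b>0$, or $T=X$, $\sigma=-1$ and $c\ne0$. Define
\[
W_0=1/\mu,\qquad W_{j+1}=(1-\rho_j)W_j-1,\qquad T_j^\circ=1/W_j-\mu .
\]
We claim that
\begin{equation}\label{eq:W}
|W_j-k|\le C\sqrt N,\qquad |W_j|\ge(k+\sqrt N)/C .
\end{equation}
For $T=Y$ this is clear, since $W_j=k+b\sqrt N+O(1)$. For $T=X$,
\[
W_j=k+(b+c\ii)\sqrt N-\sum_{i<j}\rho_iW_i+O(1).
\]
By \eqref{eq:rho}, $\sum|\rho_i|k_i\le b\sqrt N+O(1)$ and $\sum|\rho_i|=O(N^{-1/2}\log N)$. Writing $W_i=k_i+(W_i-k_i)$ and taking the maximum over $j$, we obtain the first part of \eqref{eq:W}. Substituting it back gives
\[
|W_j|\ge\big|k+(b+c\ii)\sqrt N\big|-b\sqrt N-O(\log N).
\]
Since $c\ne0$, we have $\inf_{x\ge0}(|x+b+c\ii|-b)/(1+x)>0$. This proves the second part.

By \eqref{eq:W}, the number $x=1/W_j$ equals $(k+\sqrt N)^{-1}+O(\tau_j)$. Also
\[
\frac1{W_{j+1}}=\frac x{1-x-\rho_j}=x+x(x+\rho_j)+O(k^{-3}),
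\]
and $x(x+\rho_j)=\Phi_j(T_j^\circ)$.
\end{proof}

\begin{remark}
For non-real $\omega$ we have $\mathcal E(t)=(e^{(\bar\omega-\omega)t}-1)/(\bar\omega-\omega e^{(\bar\omega-\omega)t})$. With $\omega=\lambda_{20}$, the function $\mathcal E(t)-t$ is the generating function for marked parallel loops in \cite{BLP}, apart from the weights of the marks. Its regularity on $[0,1]$ for $\omega\neq1$ is the reason that only $\sigma=\pm1$ can change the variances.
\end{remark}

\subsection{Stability}
\begin{definition}
Let $\Omega_j$ be the event that $|\varepsilon_i|\le\frac14$ for all $i<j$ and that
\[
|\delta_i|\le k_i^{-1/3},\qquad |T_i-T_i^\circ|\le k_i^{-4/3}\qquad\text{for all }i\le j\text{ and }T\in\mathcal T .
\]
This event is determined by $Z_j$. We put $c_0=\min(\frac1{12},\frac p2-1)$.
\end{definition}

\begin{proposition}\label{prop:stable}
We have $\E|\delta_j|^2\I_{\Omega_j}\le Ck^{-2}$ and $\PP(\Omega_n)\ge1-CK^{-c_0}$.
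\end{proposition}
\begin{proof}
Let $x_j^2=\E|\delta_j|^2\I_{\Omega_{j-1}}$, with $x_0=0$. On $\Omega_j$ we have $|m^2+Q_j|\le C\tau_j+k^{-4/3}$. Split $\E_j|\delta_{j+1}|^2$ into the squared mean and the variance. Item 2 of Proposition \ref{prop:step} gives
\[
x_{j+1}^2\le\big((1+C\tau_j+Ck^{-4/3})x_j+Ck^{-2}\big)^2+Ck^{-3}.
\]
The products in Lemma \ref{lem:rec} are bounded, so $x_j\le C/k$.

Next let $\tilde x_j^2=\E|T_j-T_j^\circ|^2\I_{\Omega_{j-1}}$. On $\Omega_j$,
\[
|\Phi_j(T_j)-\Phi_j(T_j^\circ)|\le\big(2|\mu|+|\rho_j|+|T_j+T_j^\circ|\big)|T_j-T_j^\circ|\le g_j|T_j-T_j^\circ|,
\]
where $g_j=2/(k+\sqrt N)+C\tau_j+Ck^{-4/3}$. Item 3 and the bound on $x_j$ give
\[
\tilde x_{j+1}^2\le\big((1+g_j)\tilde x_j+Ck^{-3}\big)^2+Ck^{-5}.
\]
Now $\Pi_{ij}\le C(k_i+\sqrt N)^2/(k+\sqrt N)^2$, so Lemma \ref{lem:rec} yields
\[
\tilde x_j\le\frac C{k^2}+\frac{C\log N}{(k+\sqrt N)^2}\le\frac{C\log k}{k^2}.
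\]
By Markov's inequality, $\PP(\Omega_j\setminus\Omega_{j+1})\le C(k^{-4/3}\log^2k+k^{-p/2})$. We finish by summing over $k>K$.
\end{proof}

\subsection{Diagonal entries and the all ones vector}
Let $\ell=1$ and $s^\circ=-1$ if $b=0$, and let $\ell=N^{-1/2}$ and $s^\circ=\ii m/(2b)$ if $b>0$.

\begin{proposition}\label{prop:iso}
For $l\le j\le n$ we have $\E|(G_j)_{ll}|^p\I_{\Omega_j}\le CN^{-p}$. If $b=0$, then also $\E|\one^\top G_ne_l|^p\I_{\Omega_n}\le CN^{-p/2}$. For every $b\ge0$,
\begin{equation}\label{eq:s}
\E|\one^\top G_n\one-s^\circ|\,\I_{\Omega_n}\le C\ell K^{-1/12}.
\end{equation}
\end{proposition}
\begin{proof}
Take a deterministic $f\in\mathbb C^n$ with $\|f\|^2\le4N$, in one of three cases:
\[
\text{(A) } b=0,\qquad\text{(B) } f=\sqrt Ne_l,\qquad\text{(C) } f=\one .
\]
We write $f$ also for its initial segments and put $s_j=f^*G_jf$.

\emph{One step.} Work on $\Omega_j$, and let $\|\cdot\|_r$ denote the conditional $L^r$ norm. Put $\phi=f_{j+1}$, $h_j=|\phi|^2/N$ and $B_j=|s_j|k^{-3/4}+h_j$, and set
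\[
U=f^*u=f^*G\xi-m\bar\phi,\qquad V=v^\top f=\xi^*Gf-2b\ii\one^\top Gf-m\phi .
\]
By \eqref{eq:moments} and \eqref{eq:ward}, $\|U\|_{2p}^2\le C(|s_j|/k+h_j)$. If $\phi\ne0$, then $b|\one^\top Gf|\le|m\phi|$ in all three cases, so $V$ satisfies the same bound. If $\phi=0$, then \eqref{eq:ward} gives $\|V\|_{2p}^2\le C|s_j|k^{-1/2}$. Either way, $\|UV\|_p\le CB_j$. Using also \eqref{eq:ward2},
\[
\|f^*G^2\xi\|_{2p}\le C|s_j|^{1/2}k^{-3/2},\qquad \|\eta^\top G^2f\|_{2p}\le C|s_j|^{1/2}k^{-5/4}.
\]
From \eqref{eq:schur} and \eqref{eq:shift}, with \eqref{eq:ward} applied to $G'$ for the remainder,
\[
s_{j+1}=s_j+\frac{UV}q-f^*G^2f-\frac1q\Big[(f^*G^2\xi)V+U(\eta^\top G^2f)+UV\frac{v^\top u}q\Big]+O\Big(k^{-2}\Big|s_j+\frac{UV}q\Big|\Big).
\]
The bracket has $L^p$ norm at most $CB_jk^{-7/8}$. Moreover $\|1-q\|_2\le Ck^{-1/3}$, and $|1-q|\le\frac12$ on $\Omega_{j+1}$. Finally, $\E_jUV=f^*G^2f+m\bar\phi(m\phi+2b\ii\one^\top Gf)$. Thus on $\Omega_{j+1}$,
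\begin{equation}\label{eq:srec}
s_{j+1}=s_j+m\bar\phi(m\phi+2b\ii\one^\top Gf)+\Xi_j+\Gamma_j,
\end{equation}
where $\Xi_j=UV-\E_jUV$, the remainder $\Gamma_j$ is set to zero off $\Omega_{j+1}$, and
\[
\|\Xi_j\|_p+\|\Gamma_j\|_p\le CB_j,\qquad\|\Gamma_j\|_1\le CB_jk^{-1/3}.
\]

\emph{Cases (A) and (B).} The second term on the right of \eqref{eq:srec} is $m^2|\phi|^2=O(h_j)$. Taylor's formula gives
\[
|s+\Delta|^p\le|s|^p+p|s|^{p-2}\re(\bar s\Delta)+C(|s|^{p-2}|\Delta|^2+|\Delta|^p).
\]
Hence, on $\Omega_j$,
\[
\E_j|s_{j+1}|^p\I_{\Omega_{j+1}}\le|s_j|^p+C(1+|s_j|^p)(h_j+k^{-13/12}).
\]
Since $\sum h_j\le4$, we get $\E|s_j|^p\I_{\Omega_j}\le C$. Case (B) is the first claim. Case (A) with $f=\sqrt Ne_l+\ii^r\one$ for $0\le r\le3$ gives the second by polarization.

\emph{Case (C).} Here \eqref{eq:srec} reads $s_{j+1}=\chi s_j+m^2+\Xi_j+\Gamma_j$ with $\chi=1+2b\ii m$, and $|\chi|\le1-b/\sqrt N$. Solving this recursion, on $\Omega_n$ we have
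\[
s_n=s^\circ+O(\ell N^{-1/2})+\sum_{j<n}\chi^{n-1-j}(\Xi_j+\Gamma_j)\I_{\Omega_j}.
\]
We know that $\E|s_j|^2\I_{\Omega_j}\le C\ell^2$, by case (A) if $b=0$ and by Lemma \ref{lem:ward} if $b>0$. The terms $\Xi_j\I_{\Omega_j}$ are orthogonal, so the sum has $L^1$ norm at most
\[
C\ell K^{-1/12}+\frac CN\Big(\sum_{r<n}|\chi|^{2r}\Big)^{1/2}+\frac CN\sum_{r<n}|\chi|^r(r+1)^{-1/3}.
\]
The last two terms are $O(N^{-1/3})$ if $b=0$ and $O(N^{-2/3})$ if $b>0$. This proves \eqref{eq:s}.
\end{proof}

\subsection{The logarithm of the determinant}
We use the principal branch of the logarithm. The quantity $\tr\log F$ is the sum of the logarithms of the eigenvalues of $F$.

\begin{proposition}\label{prop:clt}
Let $K=\lceil\log\log n\rceil$, and take $\beta,\Sigma_1,\Sigma_2$ from Table \ref{tab:var}. The real and imaginary parts of
\[
\frac1{\sqrt{\log n}}\Big(\tr\log(A_n-Km)-\frac n2\log\frac ne+\frac{\pi\ii n}2-(b+c\ii)\sqrt n+\frac\beta2\log n\Big)
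\]
converge jointly to independent centered Gaussians with variances $\Sigma_1$ and $\Sigma_2$.
\end{proposition}
\begin{proof}
Let $\Lambda_j=\tr\log(m(A_j-km))=j\log m+\tr\log(A_j-km)$. Then
\[
\Lambda_{j+1}-\Lambda_j=\log q+\tr\log(1+G').
\]
After exponentiation this is the Schur determinant formula followed by the shift of the spectral parameter. To check the branches, note that for $\im z>0$ the eigenvalues of $A_j-z$ and $A_{j+1}-z$ and the Schur complement all lie in the lower half-plane. Multiplication by $m$ keeps them off the negative axis. The term $\log q$ is therefore correct by continuity from $z=\ii\infty$, and the other term by continuity along $z=(k-t)m$ for $0\le t\le1$.

We work on $\Omega_n$, whose probability tends to one. By \eqref{eq:trace} and Taylor's formula,
\begin{align*}
\tr\log(1+G')&=(j+1)m^2+\delta_{j+1}+\tfrac12Q_j+O(k^{-2}),\\
\log q&=-\delta_j-\varepsilon_j-\tfrac12\varepsilon_j^2+O(|\delta_j|^2+|\delta_j\varepsilon_j|+|\varepsilon_j|^p).
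\end{align*}
The terms $\delta_{j+1}-\delta_j$ telescope, and $\sum|Q_j|\le C$. The error terms sum to $O_\PP(1)$ by Propositions \ref{prop:step} and \ref{prop:stable}. The von Bahr--Esseen inequality with exponent $p/2$ gives $\sum(\varepsilon_j^2-\E_j\varepsilon_j^2)\I_{\Omega_j}=O_\PP(1)$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_n=\frac{n(n+1)}2m^2-\sum_{j<n}\varepsilon_j-\frac12\sum_{j<n}\E_j\varepsilon_j^2+O_\PP(1).
\end{equation}

By \eqref{eq:ward2}, the last two terms of \eqref{eq:eps} change the conditional second moments of $\varepsilon_j$ by $O(k^{-1}N^{-1/4}+N^{-1})$. By Proposition \ref{prop:iso}, $\sum_j\sum_l|(G_j)_{ll}|^2=O_\PP(1)$. We also have $\sum_j(k+\sqrt N)^{-1}=\frac12\log n+O(1)$ and $\sum_jk^{-1}=\log n+O(\log K)$. So \eqref{eq:cov}, \eqref{eq:HS} and \eqref{eq:Tcirc} give
\begin{align*}
\sum_j\E_j\varepsilon_j^2&=\sum_j(Q_j+|\sigma|^2X_j)+O_\PP(1)=\beta\log n+O_\PP(1),\\
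\sum_j\E_j|\varepsilon_j|^2&=\sum_j(\|G_j\|_\HS^2+|\sigma|^2Y_j)+O_\PP(1)=(1+\alpha)\log n+O_\PP(\log K).
\end{align*}
Since $\sum\E|\varepsilon_j|^p\I_{\Omega_j}\le C$, the martingale central limit theorem applies to every real linear combination of the real and imaginary parts of $\sum\varepsilon_j\I_{\Omega_j}/\sqrt{\log n}$. The limiting variances of these two parts are $\frac12(1+\alpha\pm\beta)$, and their limiting covariance is zero. Finally, \eqref{eq:mexp} gives
\[
-n\log m+\frac{n(n+1)}2m^2=\frac n2\log\frac ne-\frac{\pi\ii n}2+(b+c\ii)\sqrt n+O(K),
\]
and the result follows from \eqref{eq:Lambda}.
\end{proof}

\section{Hermitian matrices}\label{sec:herm}
Two steps remain. We add back the rank one matrix $\theta J$, and we move the spectral parameter from $Km$ to zero.

\subsection{Restoring the mean}
Write $G=G_n$, $s=\one^\top G\one$ and $\widehat G=m(M_n-Km)^{-1}$. Since $M_n=A_n+\theta\one\one^\top$,
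\begin{equation}\label{eq:rankone}
\frac{\det(M_n-Km)}{\det(A_n-Km)}=1+\frac{\theta s}m,\qquad
\widehat G=G-\frac{\theta\,G\one\one^\top G}{m+\theta s}.
\end{equation}
Both $G$ and $\widehat G$ have norm at most $2/K$, so their difference has trace norm at most $4/K$.

Let $\iota=\I[b=0,\ a\ne0]$. If $b>0$, then $1+\theta s^\circ/m=(b+a\ii)/(2b)\ne0$. If $\iota=1$, then $1+\theta s^\circ/m=1-a/m$ has modulus of order $\sqrt n$. In the remaining case $\theta=0$. By Proposition \ref{prop:stable} and \eqref{eq:s}, there is thus an event $\Omega^*\subseteq\Omega_n$ of probability at least $1-CK^{-c_0}$ on which
\begin{equation}\label{eq:star}
|s|\le C\ell,\qquad C^{-1}n^{\iota/2}\le|1+\theta s/m|\le Cn^{\iota/2},\qquad |\tr\widehat G|\le C,\qquad\|\widehat G\|_\HS^2\le C/K .
\end{equation}

\begin{proposition}\label{prop:regular}
Fix $\epsilon>0$. There are constants $K,L$ and a sequence $\epsilon_n\to0$ with the following property. Put $H=\sqrt nM_n$, $w=\sqrt nKm$ and $R=(H-w)^{-1}$, so that $w\to K\ii$. For large $n$, with probability at least $1-\epsilon$,
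\begin{equation}\label{eq:regular}
|\tr R|\le L,\qquad \sum_l|R_{ll}|^2+|\theta|^2|\one^\top R\one|\le\epsilon_n,\qquad\|R+\bar R\|_\HS\ge1/L .
\end{equation}
\end{proposition}
\begin{proof}
Take $K$ to be a large constant and work on $\Omega^*$. We have $R=\widehat G/(m\sqrt n)$ and $m\sqrt n\to\ii$. The first bound follows from \eqref{eq:star}, and so does
\[
|\theta|\,|\one^\top\widehat G\one|=\frac{|\theta s|}{|1+\theta s/m|}\le Cn^{-1/2}.
\]

By Proposition \ref{prop:iso}, $\sum_l|G_{ll}|^2\I_{\Omega_n}\to0$ in probability. If $b>0$, then \eqref{eq:ward} gives $|(G\one)_l(\one^\top G)_l|\le|m||G_{ll}|/b$, so $|\widehat G_{ll}|\le C|G_{ll}|$ by \eqref{eq:rankone} and \eqref{eq:star}. If $\iota=1$, then $\|G\one\|\le C$ and
\[
\sum_l|\widehat G_{ll}-G_{ll}|^2\le C\max_l|\one^\top Ge_l|^2 .
\]
This tends to zero in probability on $\Omega^*$, since $\E\max_l|\one^\top Ge_l|^p\I_{\Omega_n}\le CN^{1-p/2}$. If $\theta=0$, then $\widehat G=G$. So the second bound holds after discarding an event of probability $o(1)$.

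For the third, \eqref{eq:Tcirc} gives $X_n^\circ\to0$. Together with \eqref{eq:HS}, this gives
\[
\|G-\bar G\|_\HS^2=2\|G\|_\HS^2-2\re X_n=2/K+O(K^{-4/3})+o(1).
\]
Hence $\|R+\bar R\|_\HS\ge\|G-\bar G\|_\HS-8/K-o(1)\ge K^{-1/2}$ when $K$ and then $n$ are large.
\end{proof}

\subsection{Small eigenvalues}
Let $\nu_n(t)$ be the number of eigenvalues of $\sqrt nM_n$ in $[-t,t]$. Given $\epsilon$, call $M_n$ \emph{regular} if \eqref{eq:regular} holds. We show that a new row and column usually remove one eigenvalue from an isolated cluster near zero, and usually do not create such a cluster.

\begin{proposition}\label{prop:gap}
For all $\epsilon>0$ and $g\in(0,1)$ there is $t\in(0,g/4)$ such that the following holds for large $n$. If $M_n$ is regular and $\nu_n(t)=\nu_n(g)$, then
\[
\PP\big(\nu_{n+1}(t)\le\max(\nu_n(t)-1,0)\ \big|\ M_n\big)\ge1-\epsilon .
\]
\end{proposition}
\begin{proof}
We condition on $M_n$. Constants in this proof may depend on $\epsilon$ and $g$, but not on $t$, and all estimates are uniform over regular $M_n$. Let $\lambda_i$ and $\psi_i$ be the eigenvalues and orthonormal eigenvectors of $H$. Let $x=\xi+\theta\one$ and $d$ be the new column and diagonal entry of $M_{n+1}$.

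It suffices to count the eigenvalues of $H^+=\sqrt nM_{n+1}$ in $[-t,t]$, since there are at least $\nu_{n+1}(t)$ of them. For real $y$ outside the spectrum of $H$, the Schur complement of $H-y$ in $H^+-y$ is $nS(y)$, where
\[
S(y)=\frac d{\sqrt n}-\frac yn-\sum_i\frac{|\psi_i^*x|^2}{\lambda_i-y}.
\]
Since $\im w\ge1$, we have $\|Rf\|^2\le|f^*Rf|$ and $\|R\|_\HS^2\le L$. Put $\Theta=|x^*Rx|$. By \eqref{eq:moments} and \eqref{eq:regular},
\[
\E\Theta\le C,\qquad\sum_i\frac{|\psi_i^*x|^2}{|\lambda_i-w|^2}\le\Theta .
\]

\emph{The case $\nu_n(t)\ge1$.} Let $|y|\le g/2$. If $|\lambda|>g$, then $|(\lambda-y)^{-1}-(\lambda-w)^{-1}|\le C|\lambda-w|^{-2}$. If $|\lambda|\le g$, then $|\lambda-w|^{-1}\le C|\lambda-w|^{-2}$. Comparing with $x^*Rx$, we see that the eigenvalues with $|\lambda_i|>g$ contribute $O(\Theta)$ to $S(y)$. All the others lie in $[-t,t]$. If $\psi$ is the eigenvector of one of them, then
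\[
\pm S(\pm2t)\ge\frac{|\psi^*x|^2}{3t}-C\Theta-\frac{|d|+1}{\sqrt n}.
\]
Since $\psi$ is an eigenvector of $R^*$ whose eigenvalue has modulus at least $1/C$, we have $\|\psi\|_\infty\le C\max_l\|Re_l\|\to0$. By Lemma \ref{lem:anti}, for small $t$ and large $n$ we therefore have $S(2t)>0>S(-2t)$ with probability at least $1-\epsilon$. On this event, additivity of inertia shows that $H^+$ has as many eigenvalues below $2t$ as $H$ does, and one more below $-2t$. So it has at most $\nu_n(t)-1$ eigenvalues in $[-t,t]$.

\emph{The case $\nu_n(t)=0$.} Now $F=H^{-1}$ has norm at most $1/g$, and $F=R-wFR$. Hence $\|F\|_\HS\le C$ and
\[
\|Ff\|^2+|f^*Ff|\le C|f^*Rf|\qquad\text{for all }f .
\]
By \eqref{eq:regular}, it follows that $\max_l\|Fe_l\|+\sum_l|F_{ll}|^2\to0$ and that $S(0)+\xi^*F\xi\to0$ in probability. Next, $\|RH\|\le3$ and
\[
R+\bar R=(RH)(F+\bar F)(\bar H\bar R)-2(\re w)R\bar R .
\]
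As $\re w\to0$, the last bound in \eqref{eq:regular} gives $\|F+\bar F\|_\HS\ge1/C$. So Lemma \ref{lem:anti} yields $\PP(|S(0)|\le\sqrt t)\le Ct^{1/4}+o(1)$. On the other hand, $|S(y)-S(0)|\le t(1+C\Theta)$ for $|y|\le t$. For small $t$ and large $n$, the function $S$ thus has no zero in $[-t,t]$ with probability at least $1-\epsilon$. In that event $H^+$ has no eigenvalue there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
For $r\ge1$ let
\[
P_r=\lim_{t\downarrow0}\limsup_{n\to\infty}\PP(\nu_n(t)\ge r).
\]
We must show that $P_1=0$. If $M_n$ is regular, then $\nu_n(1)\le(1+|w|)^2\|R\|_\HS^2$ is bounded in terms of $\epsilon$. Hence $P_r\to0$ as $r\to\infty$, and it is enough to prove that $P_r\le P_{r+1}$.

Fix $\epsilon$ and $g$. Let $t_1$ be given by Proposition \ref{prop:gap}, and let $t_2$ be given by the same proposition with $t_1$ in place of $g$. Suppose that $M_n$ is regular and $\nu_n(g)\le r$. Then one of the following holds.
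\begin{itemize}
\item $\nu_n(t_2)\le r-2$.
\item $\nu_n(t_2)=\nu_n(t_1)=r-1$.
\item $\nu_n(t_1)=\nu_n(g)=r$.
\end{itemize}
In the first case $\nu_{n+1}(t_2)\le r-1$ by interlacing. In the other two, Proposition \ref{prop:gap} gives the same conclusion with conditional probability at least $1-\epsilon$. Therefore
\[
P_r\le\limsup_n\PP(\nu_{n+1}(t_2)\ge r)\le\limsup_n\PP(\nu_n(g)\ge r+1)+2\epsilon .
\]
Letting $\epsilon$ and $g$ tend to zero gives $P_r\le P_{r+1}$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $K=\lceil\log\log n\rceil$, and now let $\lambda_i$ denote the eigenvalues of $M_n$. By Theorem \ref{thm:small}, with probability tending to one, $\Omega^*$ holds and $\min_i|\lambda_i|\ge1/(K\sqrt n)$. We work on this event.

We first compare $M_n$ with $A_n$. If $\theta\ne0$ and $\im z>0$, then
\[
\frac{\det(A_n-z)}{\det(M_n-z)}=-\theta\Big(\one^\top(M_n-z)^{-1}\one-\frac1\theta\Big).
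\]
The expression in parentheses lies in the upper half-plane, because $b\ge0$. So the ratio stays in a fixed half-plane bounded by a line through the origin. Its continuous logarithm $\tr\log(A_n-z)-\tr\log(M_n-z)$ vanishes at $z=\ii\infty$, and hence has imaginary part of modulus at most $\pi$. By \eqref{eq:rankone} and \eqref{eq:star},
\begin{equation}\label{eq:first}
\tr\log(M_n-Km)=\tr\log(A_n-Km)+\frac\iota2\log n+O(1).
\end{equation}
This also holds trivially when $\theta=0$.

We next remove the spectral parameter. With $w_i=Km/(\lambda_i-Km)$,
\[
\log|\det M_n|-\pi\ii\ind M_n-\tr\log(M_n-Km)=\sum_i\log(1+w_i).
\]
We have $|w_i|\le2$ and $|1+w_i|\ge1/(CK^2)$, so $|\log(1+w_i)-w_i|\le C|w_i|^2\log K$. By \eqref{eq:star},
\[
\sum_iw_i=K\tr\widehat G=O(K),\qquad\sum_i|w_i|^2=K^2\|\widehat G\|_\HS^2=O(K).
\]
Together with \eqref{eq:first}, this gives
\[
\log|\det M_n|-\pi\ii\ind M_n=\tr\log(A_n-Km)+\frac\iota2\log n+O(K\log K).
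\]
The error is $o(\sqrt{\log n})$ and $\kappa=(\iota-\beta)/2$. The theorem now follows from Proposition \ref{prop:clt}.
\end{proof}

\end{document}
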